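# Effective Domain Size: Near-Optimal Real-Time Estimation under Personalized w-Event Local Privacy for Long Windows and Large Populations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Users follow roads and stay in places for some time, yet mechanisms for personalized w-event local differential privacy randomize one snapshot at a time. We determine how much such structure is worth. To every public mobility model given by a strongly connected aperiodic graph we assign an effective domain size $\Phi^2$. Suppose that the users' streams are drawn independently from an unknown law on the model, the budgets $\epsilon_i$ are at most 1, the windows $w_i$ are at least eight times the model's connection time, and the population exceeds an explicit polynomial threshold. Then the minimax squared error per slot is $\Theta(\Phi^2/\sum_i\epsilon_i^2/w_i)$, with absolute constants. A real-time non-interactive protocol attains it. As windows and population grow, this protocol comes within a factor 2 of the best offline, fully interactive one. When the windows cover the whole horizon, we prove an analogous result for every set of trajectories and every norm. In particular, for binary streams of length $T$ with at most $k$ changes, the optimal expected maximum error is $\Theta(\log(2T/k)\sqrt{k\log T/(n\epsilon^2)})$ when $\epsilon\le1$ and $n\epsilon^2\ge CT^6$. This closes the logarithmic gap for longitudinal data collection in that regime.**

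***Index Terms*—local differential privacy, data stream, personalized privacy, minimax error.**

## I. Introduction

Under $w$-event local differential privacy (LDP), a server publishes a histogram at every time slot while any $w$ consecutive values of a user remain hidden [2], [3]. Du et al. [1] let each user choose her own window $w_i$ and budget $\epsilon_i$, and ask for the publication with the least squared error.

Their methods exploit temporal structure by skipping a publication when the histogram has barely moved. Each report is still a randomized copy of one current value. Another line of work exploits the structure of individual streams, specifically that they change rarely [4], [5]. Neither line says what the best possible error is for a given kind of movement.

**Example 1.** *Shuttles wait at a depot and leave on one of 10 one-way loops, advancing one cell per slot. Each loop has 20 cells, so there are $d=201$ locations. A shuttle may change location at every slot, so its changes are not sparse. However, its trajectory is an affine function of only 10 departure indicators per slot. The effective domain size defined below is at most 10 for this system, and about 199 for unconstrained movement on the same cells.*

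There are two obstacles to a general answer. A good encoding treats a stretch of trajectory as one vector, but the user must start reporting before she knows that vector, under pure privacy. Also, a lower bound must cover servers that recruit users adaptively and query them repeatedly, as those of [1], [3] do. We overcome both.

**Contributions.** The results below concern users whose streams are drawn independently from one unknown law.

- We define the effective domain size $\Phi^2$ of a mobility model in Section III.
- We show in Section IV that the optimal error is $\Theta(\Phi^2/\sum_i\epsilon_i^2/w_i)$ for budgets at most 1, long windows and large populations. The ratio of our two bounds tends to less than 2.
- We treat windows that cover the horizon in Section V. For budgets at most 1, every trajectory set and every norm, interaction and hindsight together improve the error by less than a factor $\sqrt2$ as the population grows.
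- We draw two consequences for large populations in Section VI. If stays last at least $\ell$ slots and windows at least $3\ell$, every snapshot method loses a factor $\Omega(\ell/\log^2 2\ell)$. We also find the optimal expected maximum error for streams with $k$ changes.

## II. Related Work

### A. Local Differential Privacy on Streaming Data

Kellaris et al. [2] introduce $w$-event privacy. Ren et al. [3] bring it to the local model and propose population division, which Du et al. [1] personalize. We keep population division but apply it to blocks of slots. Joseph et al. [7] track a mean that changes rarely, using repeated independent samples from each user.

For binary streams with $k$ changes, Ohrimenko et al. [5] improve on Erlingsson et al. [4] and obtain maximum error $O(\sqrt k\log^{3/2}T/(\epsilon\sqrt n))$. Their online randomizer handles sparse vectors with entries in $\{-1,0,1\}$. They compare it with the lower bound $\Omega(\sqrt{k\log(T/k)}/(\epsilon\sqrt n))$ of Zhou et al. [6].

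### B. Factorization Mechanisms and Lower Bounds

Edmonds et al. [8] show that factorization mechanisms are nearly optimal for linear queries under offline non-interactive LDP. Nikolov and Tang [9] characterize optimal Gaussian noise for $\ell_p$ error by enclosing ellipsoids, and prove near-optimality among unbiased mechanisms. The squared-error duality in Lemma IX.1(b) comes from this literature.

Triangular factorization of Gaussian noise for streams appears in Denisov et al. [12]. Nikolov et al. [13] factorize queries that arrive online. Both works use a trusted curator.

The output law of our randomizer is a Gaussian form of the half-space mechanism of Duchi et al. [10], as in PrivUnitG of Asi et al. [11]. Our observation is that this law can be sampled one coordinate at a time, without knowing later inputs.

Lower bounds for fully interactive protocols in specific models are given in [14], [15]. We use the Fisher information decomposition of Barnes et al. [14], the van Trees inequality [16], and a quantitative form of Le Cam's Gaussian approximation of the posterior.

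**TABLE I: Summary of related work.**

| Work | Streams | Real time | Lower bound |
|---|---|---|---|
| [1], [3] | unconstrained | yes | none |
| [4], [5] | few changes | yes | logarithmic gap to [6] |
| [8], [9] | any set | no | non-interactive, or unbiased |
| This paper | mobility models; any set if $w_i\ge T$ | yes | fully interactive, large populations |

## III. Problem Settings

### A. Data Streams

Let $\Omega$ be a domain of size $d\ge2$. We write $|\cdot|$ for the Euclidean norm.

**Definition 1** (Mobility Model)**.** A mobility model $\mathcal K$ is a finite directed graph whose vertices carry labels in $\Omega$. A word or stream is *admissible* if it is the label sequence of a walk. We require a *connection time* $\tau\ge1$: from any vertex to any vertex there is a walk with exactly $\tau$ intermediate vertices.

Every strongly connected aperiodic graph has a connection time.

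Let $\mathcal K_B$ be the set of admissible words of length $B$. Let $\varphi(x)\in\mathbb R^{Bd}$ concatenate the one-hot encodings of the letters of $x$. For a law $P$, let $C_P$ be the covariance matrix of $\varphi(x)$.

**Definition 2** (Effective Domain Size)**.** Put
$$G(B)=\max_{P\text{ on }\mathcal K_B}\operatorname{tr}C_P^{1/2},\qquad \Phi=\inf_{B\ge1}\frac{G(B)}B .$$
The effective domain size of $\mathcal K$ is $\Phi^2$.

**Lemma III.1.** *For every $B$, we have $B\Phi\le G(B)\le(B+\tau)\Phi$.*

*Proof.* See Appendix IX-A. □

The bound $\operatorname{tr}C^{1/2}\le\sqrt{\operatorname{rank}C\cdot\operatorname{tr}C}$ gives two first examples. For unconstrained streams, $\Phi^2=(d-1)^2/d$, with independent uniform letters as the extremal law. In Example 1 the rank is at most $10(B+19)$ and the trace is at most $B$, so $\Phi^2\le10$.

### B. Privacy Definition

In a *protocol*, a server and $n$ users exchange finitely many public messages per slot, in an adaptively chosen order. Users have memory and independent private randomness. The transcript includes the published estimates.

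A protocol is *real-time* if the messages and the estimate of slot $t$ use no later data. It is *non-interactive* if users ignore all messages. In an *offline* protocol for horizon $T$, users know their first $T$ values in advance and the estimates are due at the end.

**Definition 3** (Personalized $w$-Event LDP, after [1])**.** A protocol is $(\boldsymbol w,\boldsymbol\epsilon)$-private if, for every horizon and every user $i$, changing her values within $w_i$ consecutive slots changes the probability of any set of transcripts by a factor of at most $e^{\epsilon_i}$.

Privacy is required for all streams, including inadmissible ones.

### C. Problem Definition

The users' streams are drawn independently from an unknown law $P$ on admissible streams. This law may be non-stationary and may have arbitrary dependence over time. Let $f_t\in\mathbb R^d$ be its marginal at slot $t$.

**Definition 4.** The error of a protocol is
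$$\mathcal E=\limsup_{T\to\infty}\ \sup_P\ \frac1T\sum_{t=1}^T\mathbb E|\hat f_t-f_t|^2 .$$
For offline protocols, a different protocol may be used for each $T$. Let $\mathcal E^*$ be the infimum of $\mathcal E$ over private real-time non-interactive protocols.

Replacing $f_t$ by the realized histogram used in [1] changes $\sqrt{\mathcal E}$ by at most $n^{-1/2}$.

**TABLE II: Notations.**

| Notation | Description |
|---|---|
| $\kappa_i,\ s_i$ | $\tanh(\epsilon_i/2),\ \sinh(\epsilon_i/2)$ |
| $R_-,\ R_+$ | $\sum_i\kappa_i^2/w_i,\ \sum_is_i^2/w_i$ |
| $V_-,\ V_+$ | $\sum_i\kappa_i^2,\ \sum_is_i^2$ |
| $\rho$ | $\sum_i\epsilon_i^2/w_i$ |

## IV. Block Population Division

We first give a randomizer for a vector that arrives gradually. We then use it to report blocks of a stream, and analyze the resulting protocol.

### A. Online Half-Space Randomizer

Let $\psi(z,r)=\mathbb E\operatorname{sign}(z+rg)$, where $g$ is standard normal. For $r>0$ this equals $\operatorname{erf}(z/(r\sqrt2))$.

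**Algorithm 1: Online Half-Space Randomizer**

**Input:** a budget $\epsilon$ and numbers $u_1,\dots,u_D$, arriving in order, with $|u|\le1$.

1. Set $\kappa\leftarrow\tanh(\epsilon/2)$, $z\leftarrow0$ and $r\leftarrow1$.
2. When $u_j$ arrives, set $r\leftarrow\sqrt{r^2-u_j^2}$.
3. Draw $y\sim N(0,1)$ and accept it with probability $\dfrac{1+\kappa\psi(z+u_jy,r)}{1+\kappa}$. Repeat until a draw is accepted.
4. Output $Y_j=y$, set $z\leftarrow z+u_jy$, and return to Step 2.

The offline mechanism favors Gaussian vectors that have positive inner product with the input. The unseen part of the input adds a Gaussian to this inner product. After padding the input to unit length, the variance $r^2$ of that Gaussian is already known. The algorithm therefore needs no knowledge of the future.

**Lemma IV.1.** *The output $Y$ is $\epsilon$-LDP as a function of $u$, and*
$$\mathbb EY=\kappa\sqrt{2/\pi}\,u,\qquad \mathbb EYY^\top=I.$$
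*Multiplying $Y$ by an independent uniform sign gives a standard Gaussian vector.*

*Proof.* See Appendix IX-B. □

### B. The Protocol

A pair $(v,\Sigma)$ with $\Sigma\succ0$ *covers* a set $X$ if $(\varphi(x)-v)^\top\Sigma^{-1}(\varphi(x)-v)\le1$ for all $x\in X$. By Lemma IX.1(b), the infimum of $\operatorname{tr}\Sigma$ over covers of $\mathcal K_B$ is $G(B)^2$.

**Algorithm 2: Block Population Division (BPD)**

**Input:** a block length $B$ and a cover $(v,\Sigma)$ of $\mathcal K_B$.

1. Order the coordinates by time and write $\Sigma=AA^\top$ with $A$ lower triangular. Cut time into blocks of $B$ slots.
2. User $i$ is active in every $p_i$-th block, where $p_i=\lceil w_i/B\rceil+1$. Her phase is public, uniform and independent of everything else.
3. In an active block with word $x$, she feeds $u=A^{-1}(\varphi(x)-v)$ to a fresh copy of Algorithm 1 with budget $\epsilon_i$. If a coordinate would push $|u|$ above 1, she replaces it and all later ones by 0. She sends the output $Y^{(i)}$ as it is produced.
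4. With $\bar R=\sum_i\kappa_i^2/p_i$, the server publishes the coordinates of
$$\hat f=v+\frac{\sqrt{\pi/2}}{\bar R}\,A\sum_{i\text{ active}}\kappa_iY^{(i)}$$
as they become available.

Both $A$ and $A^{-1}$ are lower triangular, so BPD is real-time. The truncation in Step 3 never occurs on an admissible stream.

### C. Analysis

**Time Complexity Analysis.** An active user performs $O(Bd^2+de^{\epsilon_i})$ expected operations per slot. The cover is computed once from the public model. That convex program has $|\mathcal K_B|$ constraints, and we do not claim that it is efficiently solvable for every model.

**Privacy Analysis.**

**Theorem IV.2.** *BPD is $(\boldsymbol w,\boldsymbol\epsilon)$-private.*

*Proof.* Consecutive active blocks of user $i$ are separated by at least $w_i$ slots. A window therefore meets at most one of them. Blocks use independent randomness, so Lemma IV.1 applies. □

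**Utility Analysis.** The next two theorems hold for every mobility model and all positive budgets.

**Theorem IV.3.** *For all $n$, all windows and every $B$,*
$$\mathcal E^*\le\frac\pi2\Big(1+\frac\tau B\Big)^2\frac{\Phi^2}{\sum_i\kappa_i^2/(w_i+2B)} .$$

*Proof.* See Appendix IX-B. □

**Theorem IV.4.** *Let $q\ge2$ be an integer. Suppose that all $w_i\ge2q^2\tau$ and that $R_+\ge10q^6\tau^2d^3$. Then every private protocol, even an offline and fully interactive one, has*
$$\mathcal E\ge(1-1/q)^6\,\Phi^2/R_+ .$$

*Proof.* See Appendix IX-D. □

Taking $B=q\tau$ in Theorem IV.3 gives the main result.

**Corollary IV.5.** *Under the assumptions of Theorem IV.4,*
$$\Big(1-\frac1q\Big)^6\frac{\Phi^2}{R_+}\ \le\ \mathcal E^*\ \le\ \frac\pi2\Big(1+\frac1q\Big)^3\frac{\Phi^2}{R_-}.$$
*In particular, if all $\epsilon_i\le1$, all $w_i\ge8\tau$ and $R_+\ge640\tau^2d^3$, then $\mathcal E^*=\Theta(\Phi^2/\rho)$ with absolute constants.*

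We have $R_+/R_-\le\cosh^2(\max_i\epsilon_i/2)$. For budgets at most 1, the limiting ratio of the two bounds as $q\to\infty$ is thus at most $\frac\pi2\cosh^2\frac12<2$.

## V. Arbitrary Trajectory Sets and Norms

When the windows cover the horizon, we need neither a connection time nor squared error.

### A. Setting

Fix $T$ and suppose that all $w_i\ge T$. Let $X\subseteq\Omega^T$ be any nonempty set. Let $\varphi=(\varphi_1,\dots,\varphi_T):\Omega^T\to\mathbb R^D$ be any map such that $\varphi_t$ depends only on the first $t$ letters.

Streams are drawn independently from an unknown law $P$ on $X$, and an estimate of $\mathbb E_P\varphi_t$ is due at slot $t$. Given a norm on $\mathbb R^D$, the error is $\sup_P\mathbb E\|\hat f-\mathbb E_P\varphi\|$. Define
$$\Gamma=\inf\big\{\mathbb E\|N(0,\Sigma)\|:(v,\Sigma)\text{ covers }X\big\}.$$

### B. Analysis

**Theorem V.1.** *The infimum of the error over private real-time non-interactive protocols is at most $\sqrt{2\pi}\,\Gamma/\sqrt{V_-}$. For fixed $X$, $\varphi$ and norm, it is at most $(\sqrt{\pi/2}+o(1))\,\Gamma/\sqrt{V_-}$ as $V_-\to\infty$.*

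*Proof.* See Appendix IX-B. □

**Theorem V.2.** *Let $0<\eta\le1/10$. Suppose that all $\epsilon_i\le1$ and that $V_+\ge(8D)^6\eta^{-14}$. Then every private protocol, even an offline and fully interactive one, has error at least $(1-5\eta)\,\Gamma/\sqrt{V_+}$.*

*Proof.* See Appendix IX-E. □

The threshold depends on $X$, $\varphi$ and the norm only through $D$. The limiting ratio of the two bounds is at most $\sqrt{\pi/2}\cosh\frac12<\sqrt2$.

## VI. Applications

### A. Minimum Stays

The *$\ell$-stay model* has vertices $(a,j)\in\Omega\times[\ell]$, each labeled $a$. Its edges are $(a,j)\to(a,j+1)$ for $j<\ell$, a loop at each $(a,\ell)$, and $(a,\ell)\to(b,1)$ for all $a,b$. Changes of value are thus at least $\ell$ slots apart, and $\tau=2\ell$ is a connection time.

A *snapshot protocol* is one in which each report applies an LDP randomizer, with fresh randomness, to the user's current value. The randomizer and its budget may depend on the transcript so far. The budgets of user $i$ must sum to at most $\epsilon_i$ in each of her windows. The budget division and population division methods of [1], [3] are of this kind.

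**Theorem VI.1.** *The $\ell$-stay model has $\Phi^2=\Theta(d\log^2(2\ell)/\ell)$. If all $\epsilon_i\le1$, all $w_i\ge3\ell$ and $\rho\ge d^2\ell^2$, then every snapshot protocol has $\mathcal E=\Omega(d/\rho)$, whereas $\mathcal E^*=O(d\log^2(2\ell)/(\ell\rho))$.*

*Proof.* See Appendix IX-F. □

For $d=2$, an upper bound of this order also follows by running [4] or [5] on blocks. Corollary IV.5 shows that, under its assumptions, the squared logarithm cannot be removed.

### B. Streams with Few Changes

**Theorem VI.2.** *There is an absolute constant $C$ with the following property. Let $T\ge C$, $1\le k\le T$, $\epsilon\le1$ and $n\epsilon^2\ge CT^6$. Each user holds an arbitrary binary stream of length $T$ with at most $k$ changes, and requires $\epsilon$-LDP for the whole stream. Let $\bar x_t$ be the fraction of users holding 1 at slot $t$. Then the minimax value of $\mathbb E\max_t|\hat f_t-\bar x_t|$ is*
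$$\Theta\left(\log\frac{2T}k\cdot\sqrt{\frac{k\log T}{n\epsilon^2}}\right).$$
*The upper bound is real-time and non-interactive, and holds for every $n$. The lower bound holds for offline, fully interactive protocols.*

*Proof.* See Appendix IX-F. □

In this regime the rate of [5] is therefore optimal for $k\le T^{0.99}$, and it can be improved for $k=T^{1-o(1)}$.

## VII. Conclusion

For budgets at most 1, long windows and large populations, the optimal error is, up to absolute constants, a ratio of two numbers. The numerator $\Phi^2$ depends only on how users can move. The denominator $\sum_i\epsilon_i^2/w_i$ depends only on their privacy requirements. Our bounds need not match for windows shorter than the connection time, for large budgets or for small populations. We leave these cases open.

## VIII. AI-Generated Content Acknowledgement

This paper, including its proofs, was written by an AI system.

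## IX. Appendix

### A. Geometric Lemmas

For $J\succ0$, put $\mathcal L(J)=\mathbb E\|N(0,J^{-1})\|$.

**Lemma IX.1.** *Let $X$ be finite and let $\varphi:X\to\mathbb R^D$.*

*(a) $\mathcal L$ is convex, for every norm.*

*(b) The infimum of $\operatorname{tr}\Sigma$ over covers of $X$ is $\max_P(\operatorname{tr}C_P^{1/2})^2$.*

*(c) Some law $P$ on $X$ satisfies $\mathcal L(J)^2\operatorname{tr}(JC_P)\ge\Gamma^2$ for all $J\succ0$.*

*Proof.* (a) Let $J=\sum_k\alpha_kJ_k$ be a convex combination. The claim concerns all norms, so we may change coordinates to make $J=I$. The scalar inequality $t^{-1/2}\ge(3-t)/2$ gives
$$M:=\sum_k\alpha_kJ_k^{-1/2}\succeq I.$$
Hence $M^2\succeq I$. For a standard Gaussian vector $g$, the vector $Mg$ is therefore distributed as $g$ plus an independent centered Gaussian. Jensen's inequality and the triangle inequality give
$$\mathcal L(I)\le\mathbb E\|Mg\|\le\sum_k\alpha_k\mathcal L(J_k).$$

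(b), (c) We use the minimax theorem [17] for continuous concave–convex functions on convex sets, one of which is compact. The squared radius of $\varphi(X)$ in the metric $J$ is
$$\min_v\max_P\mathbb E_P(\varphi-v)^\top J(\varphi-v)=\max_P\operatorname{tr}(JC_P).$$
The function $\operatorname{tr}(JC_P)$ is linear in $J$ and concave in $P$. So for any convex set $\mathcal J$ of positive definite matrices,
$$\inf_{J\in\mathcal J}\max_P\operatorname{tr}(JC_P)=\max_P\inf_{J\in\mathcal J}\operatorname{tr}(JC_P).$$

For (b), take $\mathcal J=\{\operatorname{tr}J^{-1}\le1\}$. By scaling, the left side is the infimum of $\operatorname{tr}\Sigma$ over covers. On the right, the infimum is $(\operatorname{tr}C_P^{1/2})^2$. Indeed, Cauchy–Schwarz gives this as a lower bound, and $J\propto(C_P+\delta I)^{-1/2}$ approaches it.

For (c), take $\mathcal J=\{\mathcal L\le1\}$, which is convex by (a). The left side is $\Gamma^2$. Choose a maximizing $P$ on the right, and use $\mathcal L(tJ)=t^{-1/2}\mathcal L(J)$. □

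**Lemma IX.2.** *Let $\varphi(X)$ have affine dimension $m\ge1$. For every law $P_0$ on $X$ and every $0<\eta<1$, there are a law $P$ with $C_P\succeq(1-\eta)C_{P_0}$ and a representation $\varphi=\mu+U\Delta\xi$ on $X$ such that*

- *$U$ is an isometry, and $\Delta$ is positive diagonal with $\operatorname{tr}\Delta=\operatorname{tr}C_P^{1/2}$;*
- *$\mathbb E_P\xi=0$, $\mathbb E_P\xi\xi^\top=I_m$, and $|\xi(x)|^2\le(m+1)/\eta$ for all $x\in X$.*

*Proof.* Use coordinates on the affine hull and put $z=(1,\varphi)\in\mathbb R^{m+1}$. By the Kiefer–Wolfowitz theorem [18], some law $P_1$ has $z^\top(\mathbb E_{P_1}zz^\top)^{-1}z\le m+1$ on all of $X$.

Take $P=(1-\eta)P_0+\eta P_1$, and whiten $\varphi$ along the eigenvectors of $C_P$ to obtain $\xi$. Covariance is concave in the law, which gives the first claim. Finally,
$$1+|\xi|^2=z^\top(\mathbb E_Pzz^\top)^{-1}z\le(m+1)/\eta .\qquad\square$$

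Whenever $|\theta|\max|\xi|<1$, the formula
$$P_\theta(x)=P(x)\big(1+\langle\theta,\xi(x)\rangle\big)\tag{1}$$
defines a law under which $\varphi$ has mean $\mu+U\Delta\theta$.

**Gluing.** Fix one walk for each word of $\mathcal K_B$, and one connecting walk for each ordered pair of vertices. Given $N$ words, we place them in order, insert a connector of $\tau$ letters after each, and finish with a fixed infinite walk. The resulting stream is admissible. Changing $h$ consecutive words changes it only within $h(B+\tau)+\tau$ consecutive slots.

*Proof of Lemma III.1.* The map $C\mapsto\operatorname{tr}C^{1/2}$ is concave and invariant under orthogonal conjugation. Averaging over sign changes of the parts of an orthogonal decomposition gives
$$\operatorname{tr}C^{1/2}\le\sum_k\operatorname{tr}C_{kk}^{1/2},\tag{2}$$
where the $C_{kk}$ are the diagonal blocks. Thus $G$ is subadditive, and $G(B)/B\to\Phi$.

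Now glue $N$ independent words drawn from an optimal law on $\mathcal K_B$. By eigenvalue interlacing, deleting the connector coordinates cannot increase $\operatorname{tr}C^{1/2}$. Hence $G(N(B+\tau))\ge NG(B)$, and letting $N\to\infty$ gives the upper bound. The lower bound is the definition of $\Phi$. □

### B. Proofs of the Upper Bounds

*Proof of Lemma IV.1.* Put
$$r_j^2=1-\sum_{l\le j}u_l^2,\qquad h_j(y)=1+\kappa\,\psi\Big(\sum_{l\le j}u_ly_l,\ r_j\Big).$$
Then $h_0=1$. For independent standard normals $y_j$ and $g$, the sum $u_jy_j+r_jg$ has the law of $r_{j-1}g$. So the Gaussian average of $h_j$ over $y_j$ is $h_{j-1}$.

Step 3 therefore samples $Y_j$ with density $h_j/h_{j-1}$ relative to $N(0,1)$. It follows that $Y$ has density $h_D$ relative to $N(0,I)$. This density lies in $[1-\kappa,1+\kappa]$, and $(1+\kappa)/(1-\kappa)=e^\epsilon$. This proves privacy.

The function $h_D-1$ is odd, which gives the second moment and the claim about signs. Finally, for $y\sim N(0,I)$, the variable $Z=\langle u,y\rangle+r_Dg$ is standard normal and $\mathbb E[y\mid Z]=uZ$. Hence $\mathbb EY=\kappa u\,\mathbb E|Z|=\kappa\sqrt{2/\pi}\,u$. □

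*Proof of Theorem IV.3.* Fix a block with true histograms $f\in\mathbb R^{Bd}$. The vectors
$$\sqrt{\pi/2}\,\kappa_i\mathbf 1\{i\text{ active}\}\,Y^{(i)}$$
are independent. By Lemma IV.1, the $i$-th has mean $(\kappa_i^2/p_i)A^{-1}(f-v)$ and second moment $\frac\pi2(\kappa_i^2/p_i)I$.

So $\hat f$ is unbiased with covariance at most $\frac\pi2\Sigma/\bar R$, and the error per slot is at most $\frac\pi2\operatorname{tr}\Sigma/(B\bar R)$. Now use $p_i\le(w_i+2B)/B$, let $\operatorname{tr}\Sigma$ tend to $G(B)^2$, and apply Lemma III.1. □

*Proof of Theorem V.1.* Run Steps 3 and 4 of BPD on a single block, with a cover of $X$, all users active and $\bar R=V_-$. The error vector is $\sum_i(Z_i-\mathbb EZ_i)$, where $Z_i=\sqrt{\pi/2}\,\kappa_iAY^{(i)}/V_-$.

By symmetrization, its expected norm is at most $2\,\mathbb E\|\sum_i\sigma_iZ_i\|$ for independent uniform signs $\sigma_i$. By Lemma IV.1, this last sum is exactly $N(0,\frac\pi2\Sigma/V_-)$. This proves the first bound. With equal budgets, the same argument bounds the error for the empirical mean of any fixed inputs in $X$.

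For the second bound, fix the cover and take any sequence of instances with $V_-\to\infty$. The error vector times $\sqrt{V_-}$ has covariance at most $\frac\pi2\Sigma$. The $Y^{(i)}$ have uniformly bounded third moments, and $\sum_i\kappa_i^3/V_-^{3/2}\to0$. By Lyapunov's central limit theorem, every subsequential limit is a centered Gaussian with covariance at most $\frac\pi2\Sigma$. Bounded second moments give convergence of the expected norms. Finally, take the infimum over covers. □

### C. Information in a Transcript

**Lemma IX.3.** *Fix a private protocol and a horizon, and let $Y$ be the transcript.*

*(a) On a common support, $Y$ has density $q_0(y)\prod_iq_i(y,x_i)$. The $q_i$ are positive, and $q_i(y,x)\le e^{\epsilon_i}q_i(y,x')$ whenever $x$ and $x'$ differ only within $w_i$ consecutive slots.*

*(b) Suppose that the streams are independent, with a law that is smooth in $\theta$ and has fixed finite support. Let $z_i$ be the score of the $i$-th stream. Then the score of $Y$ is $S=\sum_iS_i$, where*
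$$S_i=\mathbb E_\theta[z_i\mid Y]=\nabla_\theta\log\mathbb E_\theta\,q_i(y,x_i)\big|_{y=Y},$$
*and $\mathbb E_\theta|S|^2=\sum_i\mathbb E_\theta|S_i|^2$.*

*(c) Suppose that $\mathbb EL=1$ and $\max L\le e^\epsilon\min L$. If $z$ has mean zero and covariance at most $cI$, then $|\mathbb E[Lz]|^2\le c\sinh^2(\epsilon/2)$.*

*Proof.* (a) Multiply the conditional densities of the messages and group them by sender. Any two inputs are joined by a chain of neighboring ones, so they give the same support up to null sets. When only $x_i$ changes, the other factors cancel, and privacy gives the ratio bound.

(b) The formula for $S$ follows from (a) by differentiation. Also by (a), the streams remain independent given $Y$. Hence $\mathbb E\langle S_i,S_j\rangle=\mathbb E\langle z_i,z_j\rangle=0$ for $i\ne j$.

(c) With $a=\min L$, we have $\operatorname{Var}L\le(e^\epsilon a-1)(1-a)\le\sinh^2(\epsilon/2)$. Apply Cauchy–Schwarz to $\mathbb E[(L-1)\langle v,z\rangle]$ for unit vectors $v$. □

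We use the van Trees inequality [16] in the following form. Let the $M$ coordinates of $\theta$ be independent with density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$. For every positive diagonal matrix $\Delta'$ and every estimator $F(Y)$,
$$\mathbb E|F(Y)-\Delta'\theta|^2\ \ge\ \frac{(\operatorname{tr}\Delta')^2}{\mathbb E|S|^2+M\pi^2/a^2}.\tag{3}$$
To see this, let $S'$ be the $\theta$-gradient of the log joint density of $(\theta,Y)$. Integration by parts gives $\mathbb E\langle F-\Delta'\theta,S'\rangle=\operatorname{tr}\Delta'$. The denominator in (3) is $\mathbb E|S'|^2$, so Cauchy–Schwarz applies.

### D. Proof of Theorem IV.4

We may assume $\Phi>0$. Put $\eta=1/q$, $B=q\tau$ and $N=\lfloor T/(B+\tau)\rfloor$. Apply Lemma IX.2 to an optimal law on $\mathcal K_B$. Then
$$(\operatorname{tr}\Delta)^2\ge(1-\eta)B^2\Phi^2,\qquad m+1\le Bd.$$

**The hard family.** Each user glues $N$ independent words, the $b$-th drawn from the law $P_{\theta_b}$ of (1). Give $\theta=(\theta_1,\dots,\theta_N)$ the prior of (3) with $a^2=\eta^3/(m(m+1))$. Then $|\langle\theta_b,\xi\rangle|\le\eta$. The prior term in (3) is
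$$Nm\pi^2/a^2\le10N(Bdq)^3\le N\tau R_+ .$$

**Information per user.** The score of the $b$-th word is $\xi/(1+\langle\theta_b,\xi\rangle)$. Under $P_{\theta_b}$ it has mean zero and covariance at most $I/(1-\eta)$.

Split the words of user $i$ into $\lceil N/h_i\rceil$ consecutive groups of size at most
$$h_i=\Big\lfloor\frac{w_i-\tau}{B+\tau}\Big\rfloor\ge\frac{(1-\eta)w_i}{B+\tau}.$$
The inequality uses $B+2\tau\le\eta w_i$.

Condition on $\theta$, on $Y$, and on her words outside one group. Changing that group alters her stream within at most $w_i$ consecutive slots. By Lemma IX.3(a), the conditional density of the group, relative to its product law, varies by a factor of at most $e^{\epsilon_i}$.

By Lemma IX.3(c), the conditional mean of the group's stacked score has squared norm at most $s_i^2/(1-\eta)$. By Jensen's inequality, the same bound holds after averaging over the outside words. Lemma IX.3(b) now gives
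$$\mathbb E|S|^2\le\sum_i\Big\lceil\frac N{h_i}\Big\rceil\frac{s_i^2}{1-\eta}\le\frac{N(B+\tau)R_+}{(1-\eta)^2}+O(1),$$
where the last term does not depend on $N$.

**Conclusion.** Let $\hat f^{(b)}$ be the estimate on the slots of the $b$-th word. Then $U^\top(\hat f^{(b)}-\mu)$ estimates $\Delta\theta_b$ with no larger error. Apply (3), divide by $T$, and let $T\to\infty$. Since $\tau=\eta B$,
$$\mathcal E\ge\frac{(1-\eta)B^2\Phi^2}{(B+\tau)\left[\frac{(B+\tau)R_+}{(1-\eta)^2}+\tau R_+\right]}\ge\frac{(1-\eta)^3}{(1+\eta)^3}\cdot\frac{\Phi^2}{R_+}\ge(1-\eta)^6\frac{\Phi^2}{R_+}.\qquad\square$$

### E. Proof of Theorem V.2

Second moments do not control a general norm. We instead show that the posterior is nearly Gaussian, and that its precision matrix has small trace for every transcript.

**The hard family.** We may assume that $\varphi(X)$ has affine dimension $m\ge1$. Apply Lemma IX.1(c) inside its affine hull. This cannot decrease $\Gamma$, because a cover inside the hull is a limit of covers in $\mathbb R^D$. Then apply Lemma IX.2. Give $\mathbb R^m$ the norm $\|U\Delta\,\cdot\|$, and define $\mathcal L$ with this norm. We obtain
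$$\mathcal L(J)^2\operatorname{tr}J\ge(1-\eta)\Gamma^2\qquad\text{for all }J\succ0.\tag{4}$$

Write $V=V_+$ and set
$$K=8m/\eta^2,\qquad r=K/\sqrt V,\qquad\sigma^2=m/(\eta V).$$
The hypothesis gives $K^3\le\eta\sqrt V$. Consequently $r\le\frac12$, $r\max|\xi|\le\frac12$ and $2K^2\le\sqrt V$.

Draw $\theta$ from $N(0,\sigma^2I_m)$ conditioned on $|\theta|\le r$, and draw the streams independently from $P_\theta$.

**The posterior.** For a transcript $y$, put
$$b_i=\frac{\mathbb E_P[q_i(y,\cdot)\,\xi]}{\mathbb E_P\,q_i(y,\cdot)}.$$
Since $w_i\ge T$, Lemma IX.3(c) gives $|b_i|\le s_i<1$. The likelihood of $\theta$ is proportional to $\prod_i(1+\langle b_i,\theta\rangle)$. Define
$$Z=\sum_ib_i,\qquad H=\sum_ib_ib_i^\top,\qquad J=H+\sigma^{-2}I,\qquad\nu=J^{-1}Z.$$
For every transcript, $\operatorname{tr}J\le(1+\eta)V$.

For $|t|\le\frac12$ we have $|\log(1+t)-t+t^2/2|\le|t|^3$. On the ball $|\theta|\le r$, these remainders sum to at most $Vr^3\le\eta$. On that ball, the posterior density is therefore at least $e^{-2\eta}$ times the density of $N(\nu,J^{-1})$.

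**Its center.** The score is $S=\sum_ib_i/(1+\langle b_i,\theta\rangle)$. Lemma IX.3(b) gives $\mathbb E|S|^2\le4V$. Moreover,
$$|S-(Z-H\theta)|\le2Vr^2\le\sqrt V.$$
Write $\nu=J^{-1}(Z-H\theta)+J^{-1}H\theta$. The matrices $J^{-1}$ and $J^{-1}H$ have operator norms at most $\sigma^2$ and $1$. Thus
$$\mathbb E|\nu|\le3\sigma^2\sqrt V+\sigma\sqrt m\le\frac{4m}{\eta\sqrt V}=\frac{\eta r}2 .$$
By Markov's inequality, $|\nu|\le r/2$ with probability at least $1-\eta$.

**The error.** Fix such a transcript. Let $g$ be standard Gaussian in $\mathbb R^m$, and put $t=r/(2\sigma)=4\sqrt m\,\eta^{-3/2}$. If $|g|\le t$, then $\nu+J^{-1/2}g$ lies in the ball.

Pair $g$ with $-g$ and use the triangle inequality. Whatever the estimate, its posterior expected error is at least
$$e^{-2\eta}\,\mathbb E\big[\|U\Delta J^{-1/2}g\|\,\mathbf 1\{|g|\le t\}\big].$$
The length and the direction of $g$ are independent. Also $\mathbb E|g|\ge\sqrt{2m/\pi}$, so
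$$\mathbb E[|g|\mathbf 1\{|g|>t\}]\le m/t\le\eta\,\mathbb E|g|.$$
The posterior expected error is hence at least $e^{-2\eta}(1-\eta)\mathcal L(J)$. By (4), the overall expected error is at least
$$e^{-2\eta}(1-\eta)^2\sqrt{\frac{1-\eta}{1+\eta}}\cdot\frac\Gamma{\sqrt V}\ge(1-5\eta)\frac\Gamma{\sqrt V}.\qquad\square$$

### F. Proofs for the Applications

**Step words.** The following diagonalization is classical in the study of triangular truncation; see [19].

Let $W(x_1,\dots,x_B)=(-x_B,x_1,\dots,x_{B-1})$. Its eigenvalues are distinct. Its unit eigenvectors are $(e^{2\mathrm i\omega_jt}/\sqrt B)_t$, where $\omega_j=(2j-1)\pi/(2B)$ for $j\in[B]$.

The orbit of the all-ones vector under $W$ consists of the $2B$ sign words with at most one change. The uniform law on this orbit has mean zero and covariance $\Lambda_{st}=1-2|s-t|/B$. This matrix commutes with $W$. Its eigenvalues are the squared moduli of the coefficients of the all-ones vector, namely
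$$\lambda_j=\frac1{B\sin^2\omega_j}.$$

Apply the identity $\sin^2(h\omega)/\sin\omega=\sum_{l\le h}\sin((2l-1)\omega)$ twice, using $(2l-1)\omega_j=(2j-1)\omega_l$. For $1\le h\le B$ this gives
$$\sum_{j=1}^B\frac{\sin^2(h\omega_j)}{\sin\omega_j}=\sum_{l=1}^h\frac1{\sin\omega_l}\ge\frac B\pi\ln(2h+1).\tag{5}$$
Taking $h=B$ shows that $\operatorname{tr}\Lambda^{1/2}\ge\sqrt B\ln(2B+1)/\pi$.

*1) Proof of Theorem VI.1.*

**Upper bound on $\Phi$.** Choose $B=2^p\le\ell<2B$. A word of length $B$ has at most one change. Decompose $\mathbb R^{Bd}$ into the constant level and the $p$ Haar levels in time.

The level with supports of length $L$ has dimension $dB/L$. At most one of its intervals contains a change, so the projection of $\varphi(x)$ on it has squared norm at most $L$. The constant level has dimension $d$, and the projection on it has squared norm at most $B$. By (2), $G(B)\le(p+1)\sqrt{dB}$. Hence $\Phi^2\le2d\log_2^2(2\ell)/\ell$.

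**Lower bound on $\Phi$.** Take $B=\ell$. Choose letters $\alpha,\beta\in\Omega$ and $c\in[\ell]$ independently and uniformly, and form the word $\alpha^c\beta^{\ell-c}$. Its covariance is $\frac12(\Lambda+\mathbf 1\mathbf 1^\top)\otimes C_0$, where $C_0$ is the covariance of a uniform one-hot vector. Since $\operatorname{tr}C_0^{1/2}=(d-1)/\sqrt d$, Lemma III.1 and (5) give
$$\Phi\ge\frac{G(\ell)}{3\ell}\ge\frac{(d-1)\ln(2\ell+1)}{3\pi\sqrt{2d\ell}}.$$
The bound on $\mathcal E^*$ is Theorem IV.3 with $B=2\ell$.

**Snapshot protocols.** Choose $d'=\lfloor d/2\rfloor$ disjoint pairs of letters $(\alpha_j,\beta_j)$. In each period of $3\ell$ slots, each user independently holds the word $\alpha_j^{\ell+c}\beta_j^{2\ell-c}$, where $0\le c\le\ell$, with probability
$$\frac1{d'(\ell+1)}+\theta_{j,c}-\theta_{j,c+1}.$$
Here $\theta_{j,0}=\theta_{j,\ell+1}=0$, and every period has its own parameters. All resulting streams are admissible. Use the prior of (3) with $a=1/(4d'(\ell+1))$. For $c\in[\ell]$, the frequency of $\alpha_j$ at slot $\ell+c$ of the period is a constant plus $\theta_{j,c}$.

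In a snapshot protocol, $q_i$ is a product over slots. Let $Q(j,c)$ be its factor for one period. The coordinate of $S_i$ that corresponds to $\theta_{j,c}$ is
$$\frac{Q(j,c)-Q(j,c-1)}{\mathbb E_\theta Q}.$$
The two words differ in a single slot $t$. Also, $Q$ varies by a factor of at most $e$, because $w_i\ge3\ell$ and $\epsilon_i\le1$. The coordinate is therefore at most $e\,\epsilon_{i,t}$ in absolute value, where $\epsilon_{i,t}$ is the budget spent at slot $t$.

It follows that $|S_i|^2\le e^2d'\epsilon_i^2\lceil T/w_i\rceil$. Let $T$ run through multiples of $3\ell$, and apply (3) with $M=Td'/3$ and $\Delta'=I$. We obtain
$$\mathcal E\ge\frac{d'}{9e^2\rho+48\pi^2d'^2(\ell+1)^2}=\Omega(d/\rho).\qquad\square$$

*2) Proof of Theorem VI.2.*

Let $X\subseteq\{0,1\}^T$ be the set of words with at most $k$ changes. Take $\varphi(x)=x$ and the maximum norm. We first show that $\Gamma=\Theta(\sqrt{k\log T}\,\log(2T/k))$.

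**Upper bound on $\Gamma$.** Choose $B=2^p\le T/k<2B$. Repeat the last letter so that the word consists of at most $2k$ full blocks of length $B$. Write $x=\Psi u$, where the columns of $\Psi$ are the block indicators and the $\pm1$-valued Haar functions inside the blocks.

Each block coefficient lies in $[0,1]$. Each Haar level has at most $k$ nonzero coefficients, each at most $\frac12$ in absolute value. Hence $|u|^2\le k(p+2)$.

The matrix $k(p+2)\Psi\Psi^\top$, restricted to the first $T$ slots and centered at 0, thus covers $X$. Its diagonal entries are at most $k(p+2)^2$. Therefore $\Gamma\le(p+2)\sqrt{2k\ln 2T}$.

**Lower bound on $\Gamma$.** Put $k'=\lceil k/2\rceil$ and $B=\lfloor T/k'\rfloor$. Restrict any cover to the first $k'B$ slots, and let $J$ be the inverse of its matrix.

Let $P$ fill the $k'$ blocks with independent uniform step words, coded by 0 and 1. The resulting word has at most $2k'-1\le k$ changes, so $\operatorname{tr}(JC_P)\le1$. The matrix $C_P$ is block diagonal with blocks $\Lambda/4$.

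Consider the finite group generated by permuting the blocks and applying $W$ to single blocks. It preserves both $C_P$ and the maximum norm. By Lemma IX.1(a), averaging $J$ over this group does not increase $\mathcal L(J)$.

Since $W^B=-I$, the averaged matrix is block diagonal. Its blocks are equal and commute with $W$. Their eigenvalues $\gamma_j$ satisfy $\sum_j\gamma_j\lambda_j\le4/k'$.

Let $\zeta$ be the centered Gaussian vector with this precision matrix. For two slots of one block at distance $h$, Cauchy–Schwarz and (5) give
$$\mathbb E(\zeta_s-\zeta_t)^2=\frac4B\sum_j\frac{\sin^2(h\omega_j)}{\gamma_j}\ge\frac{k'}B\Big(\sum_j\sqrt{\lambda_j}\,|\sin h\omega_j|\Big)^2\ge\frac{k'}{\pi^2}\ln^2(2h+1).$$
In the same way, $\mathbb E\zeta_t^2\ge k'\ln^2(2B+1)/(4\pi^2)$. Different blocks are independent.

Select every $\lceil\sqrt B\rceil$-th slot of each block, starting from the first. This gives at least $\sqrt T/3$ slots. Their pairwise $L^2$ distances are at least $\delta=\sqrt{k'}\ln(2B+1)/(2\pi)$.

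Sudakov's inequality [20] states that $N$ centered jointly Gaussian variables with pairwise $L^2$ distances at least $\delta$ have expected maximum $\Omega(\delta\sqrt{\log N})$. This proves the lower bound on $\Gamma$.

**Conclusion.** The upper bound of the theorem is Theorem V.1, in the form for fixed inputs noted in its proof.

For the lower bound, apply Theorem V.2 with $D=T$ and $\eta=1/10$. It gives the claimed order for estimating the population mean. By Hoeffding's bound, the expected maximum distance between the empirical and population means is at most $\sqrt{\ln(2T)/(2n)}$. For large $T$ this is less than half of the lower bound, because $\sqrt k\log(2T/k)\to\infty$ uniformly in $1\le k\le T$.

The lower bound therefore also holds for the empirical mean under some random input, and hence for some fixed input. □
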